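# A Short Proof of the Refinement Theorem for the More Robust t-Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller (2020) approximates the $k$ largest observations of a sample by an extreme value law, and the t-statistic of the other observations by a conditionally normal variable. His main theorem bounds the resulting error in rejection probabilities. This note gives a short proof whose only nonelementary input is the classical Berry–Esseen inequality. The argument measures all conditional errors in powers of the $k$th largest observation. It also gives a faster rate for sufficiently Pareto-like tails, and it covers every tail index between $1/3$ and $1/2$. One hypothesis of the original theorem can be read in two ways. The reading used in the original proof is covered here, and a counterexample shows that the theorem is false under the other.

## 1 Introduction

When a population has a Pareto-like tail and between two and three moments, the t-statistic approaches normality slowly, because the largest observations are too often of order $\sqrt n$. Müller (2020) therefore sets the $k$ largest observations aside and models them by extreme value theory. His Theorem 2 shows that the rejection probability of a test in this model differs from its true rejection probability by less than the error of the usual normal approximation.

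The obstacle to proving this is that one random denominator scales both the extremes and the sum of the other observations. The original proof controls it through five lemmas with fifteen parts in total. It also relies on the Bentkus and Götze (1996) bound for Student's statistic, a total variation bound of Reiss (1989), and Rosenthal's (1970) inequality. The proof below invokes none of these results.

To see the idea, let $y_1\ge\dots\ge y_k$ be the largest observations divided by $\sqrt n$, and condition on them. The other observations, scaled in the same way, are bounded above by $y_k$. Up to factors $n^\epsilon$, their third moments sum to $O(y_k^3)$, and the denominator is $1+O(y_k^2)$. In the inequality that defines the test, the only effect of order $y_k^2$ is linear in the centered sum of squares. Moving it to the other side leaves an ordinary sum of i.i.d. variables and a remainder of order $y_1y_k^2$. The expectation of this remainder is of order $n^{-3(1/2-\xi)}$, where $\xi$ is the tail index. A one-dimensional density bound gives the same order for the probability that rescaling moves the extremes across a discontinuity of the test.

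Section 2 credits earlier work and collects the facts that are needed. Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2 Background

### 2.1 Relationship to Literature

The model and the theorem are due to Müller (2020), whose proof is the only earlier one I know of. Statement numbers refer to the July 2020 version of that paper. I retain three of its devices: conditioning on the extremes, bounding high moments of the sum of squares, and examining discontinuities along rays. That proof compares the error in the denominator with a deterministic threshold, which must be balanced against the tail of the $k$th largest observation. Here the threshold is proportional to $y_k^2$, so no balancing is needed.

Treating the extreme terms of a sum separately is an older idea; see Csörgő, Haeusler and Mason (1988). Müller (2019) combines it with the Berry–Esseen inequality for sums that are not studentized. For fixed $k$, his rate agrees with that of Theorem 1 below up to the factor $n^\epsilon$.

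Linearizing the denominator of a self-normalized sum before applying the Berry–Esseen inequality is also known. It appears in Pinelis (2011), who draws on Novak (2000, 2005) and Nagaev (2002). Finally, Lemma 1 below is a crude form of the bound of Reiss (1989), obtained by the usual comparison of densities.

### 2.2 Extreme Value Theory

Let $W,W_1,\dots,W_n$ be i.i.d. with c.d.f. $F$. Fix $k\ge2$, and let $\mathbf W^R=(W_1^R,\dots,W_k^R)'$ contain the $k$ largest observations in decreasing order. The tail assumption is the one Müller (2020) adopts from Falk, Hüsler and Reiss (2004).

**Condition 1.** *There are constants $\xi,\sigma,\delta,w_0,C>0$ such that on $(w_0,\infty)$, $F$ has the density*

$$f(w)=(\xi\sigma)^{-1}(w/\sigma)^{-1/\xi-1}(1+h(w)),\qquad |h(w)|\le Cw^{-\delta/\xi}.$$

Let $\Gamma_1<\dots<\Gamma_k$ be the partial sums of i.i.d. standard exponential variables. Put $X_j=\Gamma_j^{-\xi}$, $\mathbf X=(X_1,\dots,X_k)'$ and $\mathbf R=\mathbf X/X_k$.

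The joint density of the $\Gamma_j$ is $e^{-\gamma_k}$ on $0<\gamma_1<\dots<\gamma_k$. By a change of variables, $\Gamma_j$ has density $\gamma^{j-1}e^{-\gamma}/(j-1)!$, the ratio $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$, and $\mathbf R$ is independent of $X_k$. In particular, $\mathbb E[X_j^p]<\infty$ whenever $p\xi<j$. Thus, for $\xi<1/2$,

$$\mathbb E[X_k^3]<\infty,\qquad \mathbb E[R_1]=\frac{\mathbb E[X_1]}{\mathbb E[X_k]}<\infty,\qquad \mathbb E[X_1X_k^2]=\mathbb E[R_1]\,\mathbb E[X_k^3]<\infty. \tag{1}$$

### 2.3 Normal Approximation

Write $\Phi$ for the standard normal c.d.f. Let $\zeta_1,\dots,\zeta_N$ be i.i.d. with mean zero and $\lambda^2=N\mathbb E[\zeta_1^2]\in(0,\infty)$. The Berry–Esseen inequality (Feller (1971), Section XVI.5) states that, for an absolute constant $C$,

$$\sup_x\Big|\mathbb P\Big(\sum_{i=1}^N\zeta_i\le x\Big)-\Phi(x/\lambda)\Big|\le C\lambda^{-3}N\,\mathbb E[|\zeta_1|^3]. \tag{2}$$

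## 3 Theoretical Results

Throughout, the null hypothesis $\mathbb E[W]=0$ holds. As in Müller (2020), scale invariance allows the normalization $\operatorname{Var}[W]=1$.

### 3.1 Error of the Asymptotic Approximation

Let $N=n-k$. Let $W_1^s,\dots,W_N^s$ be the observations that remain, in their original order, after the $k$ largest are removed. Denote their mean by $\bar W^s$, and put $s_n^2=N^{-1}\sum_i(W_i^s-\bar W^s)^2$. The statistic and its approximation are

$$\mathbf Y_n=\frac1{\sqrt{Ns_n^2}}\begin{pmatrix}\mathbf W^R\\ \sum_{i=1}^NW_i^s\end{pmatrix},\qquad \mathbf Y_n^*=\begin{pmatrix}\eta_n\mathbf X\\ Z-\eta_nX_k^{1-1/\xi}/(1-\xi)\end{pmatrix},$$

where $\eta_n=\sigma n^{\xi-1/2}$ and $Z\sim\mathcal N(0,1)$ is independent of $\mathbf X$. The value assigned to $\mathbf Y_n$ when $s_n=0$ is immaterial.

Consider tests $\varphi$ that are affine functions of finitely many indicators

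$$\varphi_j(\mathbf y,y_0)=\mathbf 1[\mathbf y\in\mathcal H_j]\,\mathbf 1[y_0\le b_j(\mathbf y)], \tag{3}$$

where $\mathcal H_j\subseteq\mathbb R^k$ is Borel and $b_j:\mathbb R^k\to\mathbb R$ is Lipschitz. For a direction $\mathbf u=(1,u_2,\dots,u_k)'$ with $1\ge u_2\ge\dots\ge u_k$, let

$$\mathcal I_j(\mathbf u)=\{s>0:s\mathbf u\in\partial\mathcal H_j\}.$$

**Theorem 1.** *Let $k\ge2$. Suppose Condition 1 holds with $1/3<\xi<1/2$, and $\int_{-\infty}^0|w|^p\,dF(w)<\infty$ for all $p>0$. Let $\varphi$ be an affine function of finitely many indicators (3). Assume that for some finite $K$, all $j$ and Lebesgue almost all $\mathbf u$,*

$$\sum_{s\in\mathcal I_j(\mathbf u)}\frac1s\le K. \tag{4}$$

*Then for every $\epsilon>0$ there is a $C$ such that*

$$|\mathbb E[\varphi(\mathbf Y_n)]-\mathbb E[\varphi(\mathbf Y_n^*)]|\le Cn^\epsilon\big(n^{-\delta}+n^{-3(1/2-\xi)}\big).$$

**Corollary 1 (Müller (2020), Theorem 2).** *Let $k>1$, $\frac{1+k}{1+3k}<\xi<\frac12$ and*

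$$r_k(\xi)=\frac{3(1+k)(1-2\xi)}{2(1+k+2\xi)}.$$

*Suppose Condition 1 holds with $\delta\ge r_k(\xi)$, and $\int_{-\infty}^0|w|^p\,dF(w)<\infty$ for all $p>0$. Let $\varphi$ be an affine function of finitely many indicators (3). Assume that for some $L>0$ and almost all $\mathbf u$, each $\mathcal I_j(\mathbf u)$ has at most $L$ elements, which lie in $[L^{-1},\infty)$. Then for every $\epsilon>0$,*

$$|\mathbb E[\varphi(\mathbf Y_n)]-\mathbb E[\varphi(\mathbf Y_n^*)]|\le Cn^{-r_k(\xi)+\epsilon}.$$

The corollary is immediate: (4) holds with $K=L^2$, $\frac{1+k}{1+3k}>\frac13$, and $r_k(\xi)<3(1/2-\xi)$.

For comparison, the normal approximation to the full sample t-statistic has an error of order at least $n^{1-1/(2\xi)}$ (Müller (2020), Theorem 1(a), based on Hall and Wang (2004)). Theorem 1 therefore yields a refinement for every $k\ge2$ and every $1/3<\xi<1/2$, provided $\delta>1/(2\xi)-1$.

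### 3.2 The Condition on Rays

The original hypothesis says that $\mathcal I_j(\mathbf u)$ "contains at most $L$ elements in the interval $[L^{-1},\infty)$." Corollary 1 reads this as the original proof does: Lemma 5(a) of Müller (2020) bounds a sum over all of $\mathcal I_j(\mathbf u)$ by $L$ times the term for $s=L^{-1}$.

The phrase could also be taken to leave the elements below $L^{-1}$ unrestricted. Under that reading the conclusion is false, even if almost every ray meets the boundary at most once.

**Theorem 2.** *Let $k$ and $F$ be as in Theorem 1, with $h=0$. Put*

$$\mathcal H=\{\mathbf y\in(0,\infty)^k:(y_2/y_1)^{1/\xi}<y_k^{1/4}\},\qquad \varphi(\mathbf y,y_0)=\mathbf 1[\mathbf y\in\mathcal H]\,\mathbf 1[y_0\le b_0].$$

*Then $\mathcal I(\mathbf u)$ has at most one element for almost all $\mathbf u$. For every sufficiently large constant $b_0$,*

$$\liminf_{n\to\infty}\,n^{\frac94(1/2-\xi)}\big(\mathbb E[\varphi(\mathbf Y_n)]-\mathbb E[\varphi(\mathbf Y_n^*)]\big)>0.$$

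Such populations exist: mix a Pareto law with a negative point mass to obtain mean zero, and rescale. They satisfy Condition 1 for every $\delta$. Since

$$\frac{r_k(\xi)}{1/2-\xi}>\frac{3(1+k)}{2+k}\ge\frac94,$$

the error in Theorem 2 is not $O(n^{-r_k(\xi)+\epsilon})$ for small $\epsilon$. Theorem 2 plays no part in the proof of Theorem 1.

## 4 Conclusion

Müller's refinement theorem follows from one Taylor expansion and the classical Berry–Esseen inequality, once errors are measured relative to the truncation point. The dependence of the original rate on $k$ then disappears. Some restriction on the discontinuities of the test near the origin remains necessary, and (4) is sufficient.

## A Appendix

### A.1 Proof of Theorem 1

By linearity it suffices to treat one indicator (3), so the index $j$ is dropped. We may assume $\delta\le1$, since Condition 1 persists when $\delta$ is lowered and $3(1/2-\xi)<1$. We may also assume that $n$ is large. Write

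$$\eta=\eta_n,\qquad \ell=n^{\epsilon/6},\qquad \rho=n^{-\delta}(\log n)^2.$$

The aim is to bound the error by $C(\rho+\ell^6\eta^3)$. Note that $n^{-1/2}\le C\eta^3$, because $\xi>1/3$.

For $\mathbf y\in(0,\infty)^k$ define

$$\gamma=(y_k/\eta)^{-1/\xi},\qquad w=\sqrt n\,y_k=\sigma(n/\gamma)^\xi,\qquad M=\frac{\gamma y_k}{1-\xi},\qquad a=\ell y_k,$$

and let

$$G=\{\mathbf y:y_1>\dots>y_k>0,\ \gamma\le\log n,\ a\le1/\ell\}.$$

Constants $C$, and those implicit in $O(\cdot)$, may depend on $F,k,\varphi$ and $\epsilon$, but not on $n$ or on $\mathbf y\in G$.

On $G$, $w\to\infty$ and $a\to0$ uniformly. Since $\log n\le\ell$, also $a\ge\eta$ and $\gamma y_k^j\le a^j$ for $j\ge1$. Moreover, $h(x)=O(n^{-\delta}\log n)$ for $x\ge w$. Integrating the density in Condition 1 thus gives, on $G$,

$$\begin{aligned}n(1-F(w))&=\gamma+O(\rho), & \sqrt n\,\mathbb E[W\mathbf 1[W>w]]&=M(1+O(\rho)),\\ \mathbb E[W^2\mathbf 1[W>w]]&\le C\gamma y_k^2, & n\,\mathbb E[|W|^j\mathbf 1[W\le w]]&\le C_j\gamma w^j\quad(j\ge3).\end{aligned} \tag{5}$$

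In the last bound, the range $W\le w_0$ contributes a constant to the expectation. This is absorbed in $C_jw^{j-1/\xi}$ because $j>1/\xi$.

**Lemma 1.** *$\mathbb P(\eta\mathbf X\notin G)\le C\ell^6\eta^3$. Moreover, uniformly over Borel functions $g:\mathbb R^k\to[0,1]$,*

$$\mathbb E[g(\mathbf W^R/\sqrt n)]=\mathbb E[g(\eta\mathbf X)\mathbf 1[\eta\mathbf X\in G]]+O(\rho+\ell^6\eta^3).$$

**Proof.** At $\mathbf y=\eta\mathbf X$ we have $\gamma=\Gamma_k$. By Markov's inequality and (1),

$$\mathbb P(\eta\mathbf X\notin G)\le n^{-1/2}\mathbb E[e^{\Gamma_k/2}]+\ell^6\eta^3\mathbb E[X_k^3]\le C\ell^6\eta^3.$$

On $G$, the densities of $\mathbf W^R/\sqrt n$ and $\eta\mathbf X$ are, respectively,

$$\frac{n!}{N!}F(w)^N\prod_{i=1}^k\sqrt n\,f(\sqrt n\,y_i)\qquad\text{and}\qquad e^{-\gamma}\prod_{i=1}^k\xi^{-1}\eta^{1/\xi}y_i^{-1/\xi-1}.$$

By (5), $N\log F(w)=-\gamma+O(\rho)$. The ratio of the densities is therefore

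$$\frac{n!}{N!\,n^k}\,e^\gamma F(w)^N\prod_{i=1}^k(1+h(\sqrt n\,y_i))=1+O(\rho).$$

So the integrals of $g$ over $G$ under the two laws differ by $O(\rho)$. The case $g=1$ shows that $\mathbb P(\mathbf W^R/\sqrt n\notin G)=O(\rho+\ell^6\eta^3)$, and the claim follows. ∎

Let $\mathbb P_{\mathbf y}$ and $\mathbb E_{\mathbf y}$ denote probability and expectation given $\mathbf W^R=\sqrt n\,\mathbf y$, for $\mathbf y\in G$. Under $\mathbb P_{\mathbf y}$, the $W_i^s$ are i.i.d. with the law of $W$ given $W\le w$. Put $V_i=W_i^s/\sqrt n$ and

$$m=-N\mathbb E_{\mathbf y}[V_1],\qquad v^2=N\operatorname{Var}_{\mathbf y}[V_1],\qquad U_i=\frac{V_i-\mathbb E_{\mathbf y}[V_1]}v,$$

$$A=\sum_{i=1}^NU_i,\qquad Q=\sum_{i=1}^N\Big(U_i^2-\frac1N\Big),\qquad D=\sqrt{Ns_n^2/n}.$$

Then $A$ and $Q$ have mean zero, $\mathbb E_{\mathbf y}[A^2]=1$, and

$$D^2=v^2(1+Q-A^2/N),\qquad \mathbf Y_n=\begin{pmatrix}\mathbf y/D\\ T\end{pmatrix}\quad\text{with}\quad T=\frac{vA-m}D. \tag{6}$$

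**Lemma 2.** *Uniformly in $\mathbf y\in G$:*

*(a) $v=1+O(a^2)$, $m/v=M+O(a^3+\rho)$, and $N\mathbb E_{\mathbf y}[|U_1|^j]\le C_j\gamma y_k^j$ for $j\ge3$.*

*(b) The event $\mathcal E=\{|Q|\le a^2,\ A^2/N\le a^3\}$ satisfies $\mathbb P_{\mathbf y}(\mathcal E^c)\le C\eta^3$. On $\mathcal E$, for a constant $C_0$,*

$$D/v=1+Q/2+O(a^3),\qquad |D-1|\le C_0a^2.$$

**Proof.** (a) Since $\mathbb E[W]=0$ and $\mathbb E[W^2]=1$, (5) gives

$$m=\frac Nn\,\frac{\sqrt n\,\mathbb E[W\mathbf 1[W>w]]}{F(w)}=M(1+O(\rho)),$$

$$v^2=\frac Nn\,\frac{1-\mathbb E[W^2\mathbf 1[W>w]]}{F(w)}-\frac{m^2}N=1+O(a^2).$$

The second line uses $M\le2a$ and $(\log n)/n\le C\eta^2\le Ca^2$. The first two claims follow. The third follows from $\mathbb E_{\mathbf y}[|U_1|^j]\le(2/v)^j\mathbb E_{\mathbf y}[|V_1|^j]$ and (5).

(b) By part (a), for $j\ge2$,

$$N\mathbb E_{\mathbf y}[|U_1^2-1/N|^j]\le C_j\gamma y_k^{2j}\le C_j(a^2/\ell)^j.$$

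Fix an even $p\ge6/\epsilon$. Expand $\mathbb E_{\mathbf y}[Q^p]$, and group the terms according to which of the $p$ indices coincide. A pattern in which some index occurs only once contributes zero. A pattern with multiplicities $j_1,\dots,j_q\ge2$ contributes at most

$$\prod_{i=1}^qN\mathbb E_{\mathbf y}[|U_1^2-1/N|^{j_i}]\le C(a^2/\ell)^p.$$

The number of patterns depends only on $p$. Markov's inequality now gives

$$\mathbb P_{\mathbf y}(\mathcal E^c)\le C\ell^{-p}+\frac1{Na^3}\le\frac Cn+\frac1{N\eta^3}\le C\eta^3.$$

The claims about $D$ follow from (6), part (a) and $\sqrt{1+x}=1+x/2+O(x^2)$. ∎

**Lemma 3.** *Let $\tau=y_1a^2+a^3+\rho$. Uniformly in $\mathbf y\in G$,*

$$\mathbb P_{\mathbf y}\big(\mathcal E\cap\{T\le b(\mathbf y/D)\}\big)=\Phi(b(\mathbf y)+M)+O(\tau).$$

**Proof.** Work on $\mathcal E$. By (6), the inequality $T\le b(\mathbf y/D)$ is equivalent to

$$A\le(D/v)\,b(\mathbf y/D)+m/v.$$

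The Lipschitz property gives $b(\mathbf y/D)=b(\mathbf y)+O(y_1a^2)$ and $b(\mathbf y)=b(\mathbf 0)+O(y_1)$. With $c=b(\mathbf 0)/2$, Lemma 2 yields

$$(D/v)\,b(\mathbf y/D)=b(\mathbf y)+(D/v-1)\,b(\mathbf 0)+O(y_1a^2)=b(\mathbf y)+cQ+O(\tau).$$

On $\mathcal E$, the event $T\le b(\mathbf y/D)$ thus lies between the two events

$$A-cQ\le b(\mathbf y)+M\pm C\tau. \tag{7}$$

Now $A-cQ$ is the sum of the i.i.d. mean zero variables $\zeta_i=U_i-c(U_i^2-1/N)$. By Lemma 2(a),

$$\lambda^2=N\mathbb E_{\mathbf y}[\zeta_1^2]=1-2cN\mathbb E_{\mathbf y}[U_1^3]+c^2N\operatorname{Var}_{\mathbf y}[U_1^2]=1+O(a^3),$$

$$N\mathbb E_{\mathbf y}[|\zeta_1|^3]\le CN\mathbb E_{\mathbf y}[|U_1|^3+U_1^6]=O(a^3).$$

Since $x\Phi'(x)$ is bounded, $\sup_x|\Phi(x/\lambda)-\Phi(x)|=O(a^3)$. Hence (2) gives $\mathbb P_{\mathbf y}(A-cQ\le x)=\Phi(x)+O(a^3)$ uniformly in $x$. Both events in (7) therefore have probability $\Phi(b(\mathbf y)+M)+O(\tau)$. Finally, $\mathbb P_{\mathbf y}(\mathcal E^c)\le C\eta^3\le C\tau$. ∎

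**Lemma 4.** *Let $B$ be the set of $\mathbf y\in G$ such that $\mathbf y/d\in\partial\mathcal H$ for some $d$ with $|d-1|\le C_0a^2$. Then $\mathbb P(\eta\mathbf X\in B)\le C\ell^2\eta^3$.*

**Proof.** For large $n$, $C_0a^2\le1/2$ on $G$. The set $B$ is relatively closed in $G$, hence Borel.

Condition on $\mathbf R$, and put $\mathbf u=\mathbf R/R_1=\mathbf X/X_1$. Since $(u_2,\dots,u_k)$ has a Lebesgue density, (4) holds almost surely. We have $\eta\mathbf X=t\mathbf R$, where $t=\eta X_k$ is independent of $\mathbf R$. With $\gamma=(t/\eta)^{-1/\xi}$, the density of $t$ is

$$\frac{\gamma^ke^{-\gamma}}{(k-1)!\,\xi t}\le\frac{C\gamma^{3\xi}}t=\frac{C\eta^3}{t^4},$$

because $3\xi<k$.

If $t\mathbf R\in B$, then $t=dz$, where $z=s/R_1$ for some $s\in\mathcal I(\mathbf u)$ and $|d-1|\le C_0\ell^2t^2\le1/2$. This forces

$$z/2\le t\le2z,\qquad |t-z|\le4C_0\ell^2z^3.$$

For each $s$, these inequalities hold with conditional probability at most

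$$C\ell^2z^3\cdot\eta^3z^{-4}=C\ell^2\eta^3R_1/s.$$

Sum over $s$ using (4), and take expectations using (1). ∎

**Proof of Theorem 1.** Define

$$g(\mathbf y)=\mathbb E[\varphi(\mathbf Y_n)\mid\mathbf W^R=\sqrt n\,\mathbf y],\qquad g^*(\mathbf y)=\mathbf 1[\mathbf y\in\mathcal H]\,\Phi(b(\mathbf y)+M).$$

Then $\mathbb E[\varphi(\mathbf Y_n)]=\mathbb E[g(\mathbf W^R/\sqrt n)]$ and $\mathbb E[\varphi(\mathbf Y_n^*)]=\mathbb E[g^*(\eta\mathbf X)]$.

For $\mathbf y\in G\setminus B$, the segment $\{\mathbf y/d:|d-1|\le C_0a^2\}$ misses $\partial\mathcal H$, so it lies entirely inside or entirely outside $\mathcal H$. Hence $\mathbf 1[\mathbf y/D\in\mathcal H]=\mathbf 1[\mathbf y\in\mathcal H]$ on $\mathcal E$, and Lemmas 2(b) and 3 give $|g(\mathbf y)-g^*(\mathbf y)|\le C\tau$. By Lemmas 1 and 4 and the moment bounds (1),

$$\begin{aligned}|\mathbb E[\varphi(\mathbf Y_n)]-\mathbb E[\varphi(\mathbf Y_n^*)]|&\le C(\rho+\ell^6\eta^3)+\mathbb P(\eta\mathbf X\in B)+C\eta^3\big(\ell^2\mathbb E[X_1X_k^2]+\ell^3\mathbb E[X_k^3]\big)\\ &\le C(\rho+\ell^6\eta^3)\\ &\le Cn^\epsilon\big(n^{-\delta}+n^{-3(1/2-\xi)}\big).\qquad\blacksquare\end{aligned}$$

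### A.2 Proof of Theorem 2

If $u_k<0$, the ray through $\mathbf u$ misses the closure of $\mathcal H$. If $u_k>0$, a boundary point $s\mathbf u$ must satisfy $u_2^{1/\xi}=(su_k)^{1/4}$, which determines $s$. This proves the first claim.

For the second, use the notation of Section A.1 with $\delta=1$. Choose $\epsilon$ so small that $\rho+\ell^6\eta^3=o(\eta^{9/4})$. Lemmas 1–3 apply, since they do not use (4).

Let $\mathcal A=\mathcal E\cap\{T\le b_0\}$ and $\pi=\mathbb P_{\mathbf y}(\mathcal A)$. The conditional law of the $W_i^s$, and hence $\pi$, depends on $\mathbf y$ only through $y_k$. Applying Lemma 3 at a point with the same $y_k$ and with $y_1\le2y_k$ gives, uniformly on $G$,

$$\pi=\Phi(b_0+M)+O(a^3+\rho)=\Phi(b_0)+o(1). \tag{8}$$

Use Lemma 1 to pass to $\mathbf y=\eta\mathbf X$. Then $(y_2/y_1)^{1/\xi}=\Gamma_1/\Gamma_2$ is uniform and independent of $y_k$. Integrating it out replaces $\mathbf 1[\mathbf y/D\in\mathcal H]$ by $(y_k/D)^{1/4}$, and $\mathbf 1[\mathbf y\in\mathcal H]$ by $y_k^{1/4}$. Both quantities are below one when $\mathbf y\in G$ and $\mathcal E$ occurs. By Lemma 2(b) and the first equality in (8),

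$$\mathbb E[\varphi(\mathbf Y_n)]-\mathbb E[\varphi(\mathbf Y_n^*)]=\mathbb E\Big[\mathbf 1[\mathbf y\in G]\,y_k^{1/4}\,\mathbb E_{\mathbf y}[(D^{-1/4}-1)\mathbf 1_{\mathcal A}]\Big]+o(\eta^{9/4}). \tag{9}$$

Convexity of $x\mapsto x^{-1/8}$ and (6) give

$$8(D^{-1/4}-1)\ge1-D^2\ge1-v^2-v^2Q.$$

Since the tail is exactly Pareto, for large $n$,

$$1-v^2\ge\frac{\mathbb E[(W^2-1)\mathbf 1[W>w]]}{F(w)}\ge\frac\gamma n\Big(\frac{w^2}{1-2\xi}-1\Big)\ge\gamma y_k^2.$$

In particular, $v^2\le1$. Since $\mathbb E_{\mathbf y}[Q]=0$, the Cauchy–Schwarz inequality and Lemma 2(a) give

$$|\mathbb E_{\mathbf y}[Q\mathbf 1_{\mathcal A}]|=|\mathbb E_{\mathbf y}[Q\mathbf 1_{\mathcal A^c}]|\le C_1\gamma^{1/2}y_k^2(1-\pi)^{1/2},$$

where $C_1$ does not depend on $b_0$. Insert these bounds into (9). By (8) and $\mathbb P(\eta\mathbf X\in G)\to1$,

$$\liminf_{n\to\infty}\,8\eta^{-9/4}\big(\mathbb E[\varphi(\mathbf Y_n)]-\mathbb E[\varphi(\mathbf Y_n^*)]\big)\ge\Phi(b_0)\,\mathbb E[\Gamma_kX_k^{9/4}]-C_1\sqrt{1-\Phi(b_0)}\;\mathbb E[\Gamma_k^{1/2}X_k^{9/4}].$$

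Both expectations are finite and positive, so the right-hand side is positive for large $b_0$. ∎
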